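\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recursive Reasoning in Monotone Games:\\ When Does Level $k$ Gradient Play Accelerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning rules for games take a gradient step against a forecast. We study the family in which player $i$ forecasts player $j$ by $\tau_{ij}$ steps and the forecasts are refined by $k\ge2$ rounds of recursive reasoning. It contains Level $k$ Gradient Play (Lv.$k$ GP), the Semi-Proximal Point Method, alternating updates and the extra-gradient method. For unconstrained strongly monotone games with condition number $\kappa$, exact gradients and the best constant step size, we obtain matching bounds $\Theta(\kappa^{e}\log(1/\epsilon))$ on the worst-case number of iterations. If $\tau$ is not of the form $\tau_{ij}=a_i+b_j$, then $e=2$ at every depth, as with no forecast at all. If it has this form and all $\tau_{ii}>1/2$, then $e=1$ when $a$ or $b$ is constant, and $e=2k/(2k-1)$ otherwise. With at least three players, $e=2$ also whenever some $\tau_{ii}<1/2$, so only the boundary $\min_i\tau_{ii}=1/2$ is left open. Lv.$k$ GP belongs to the first class. We construct one smooth monotone two-player game in which, from an open set of initial points, it fails to reach the equilibrium for every $k\ge 2$ and every constant step size. Competitive gradient descent fails in the same game. In strongly monotone pairwise zero-sum games, by contrast, Lv.$k$ GP has exponent $1$ for every $k\ge2$ and any number of players.
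\end{abstract}

\section{Introduction}

When several agents learn at once, each one's loss depends on parameters that the others are changing. Simultaneous gradient descent handles this badly. It diverges in bilinear games, and in strongly monotone games with condition number $\kappa$ it needs order $\kappa^2$ iterations per digit of accuracy, although order $\kappa$ is attainable \cite{tseng,azizian}.

A popular remedy is to let each agent anticipate its opponents \cite{zhanglesser,lola,cgd}. Liu and Pavel \cite{liupavel} carried this idea to its limit. In their Level $k$ Gradient Play (Lv.$k$ GP), a level $k$ agent takes a gradient step against the moves of level $k-1$ opponents. For small steps the forecasts become exact as $k\to\infty$, which gives the Semi-Proximal Point Method (SPPM). They showed that several known methods approximate SPPM. They proved local convergence results in zero-sum games and global ones in bilinear and quadratic games, and they left games with more than two players for future work.

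This raises a basic question: does predicting one's opponents, even perfectly, cure gradient play? If not, which predictions do, and what is gained by reasoning more deeply? We study these questions in monotone games, the standard class in which gradient methods have global guarantees. We describe a forecasting rule by a matrix $\tau$, where $\tau_{ij}$ is the number of steps by which player $i$ looks ahead for player $j$. Lv.$k$ GP has $\tau_{ii}=0$ and $\tau_{ij}=1$ for $i\ne j$. All results are for unconstrained games, exact gradients, a common constant step size and depth $k\ge2$. The contributions are as follows.

(i) We determine the exponent of $\kappa$ in the worst-case iteration complexity (Theorem~\ref{thm:main}). For three or more players this covers every $\tau$ with $\min_i\tau_{ii}\ne1/2$. For any number of players, an improvement on $\kappa^2$ requires $\tau_{ij}=a_i+b_j$. In particular Lv.$k$ GP has exponent $2$ at every depth, including $k=\infty$.

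(ii) We find a class in which each extra level of reasoning lowers the exponent. If $\tau_{ij}=a_i+b_j$, neither $a$ nor $b$ is constant, and all $\tau_{ii}>1/2$, then the exponents at depths $2,3,4,\dots$ are $\frac43,\frac65,\frac87,\dots$

(iii) We construct a single smooth monotone game and an open set of initial points from which Lv.$k$ GP, SPPM and competitive gradient descent all fail, whatever the depth and step size (Theorem~\ref{thm:fail}). For SPPM with small steps, this failure cannot be seen by linearizing at the equilibrium.

(iv) In strongly monotone pairwise zero-sum games, Lv.$k$ GP converges globally with exponent $1$ for any number of players (Theorem~\ref{thm:zs}). So the method is sound in the convex-concave minimax setting, and its guarantee depends on the zero-sum structure.

\section{Related Works}

One line of research anticipates only the opponents. Gradient play against predicted opponents goes back to \cite{zhanglesser}. Its linearized form is called LookAhead in \cite{sos}, where local convergence is proved. Competitive gradient descent (CGD) \cite{cgd} and its polymatrix version \cite{pcgd} solve the linearized mutual prediction exactly, and their series expansion is higher-order LookAhead \cite{cola}. Level $k$ reasoning also appears in \cite{wen}, and \cite{kpg} extends Lv.$k$ GP and SPPM to $N$ players with a local analysis. For general nonlinear games, the guarantees in these works are local. Our lower bounds show that no global convergence theorem for all monotone games can hold for Lv.$k$ GP, SPPM, LookAhead or CGD.

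A second line extrapolates all players together. The extra-gradient method \cite{korpelevich} and its multi-step versions approximate the proximal point method \cite{nemirovski,mokhtari,azizian,cevher}. The resulting exponent $1$ is optimal for first-order methods \cite{azizian,zhz}. The cases $\tau\equiv0$ and $\tau\equiv1$ of our classification are therefore known. Our upper bound for $\tau_{ij}=b_j$ and our general $\kappa^2$ upper bound use the classical arguments.

A third line treats the two sides of a minimax problem asymmetrically \cite{chambolle,hamedani}. The closest comparison of exponents is by Lee, Cho and Yun \cite{lee}. For strongly convex-strongly concave problems they obtain exponent $2$ for simultaneous updates, at most $3/2$ for alternating updates, and $1$ for an alternating method with extrapolation. Their condition for convergence in bilinear games corresponds to the threshold in our Theorem~\ref{thm:zs}(b). We show that the gain from alternation disappears in general-sum games. Cycles in monotone games are also known for continuous best-response dynamics \cite{cbr}, which make no forecast.

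Our lower bounds use second-order terms of the update, as in \cite{lu,rosca}, and the classical method of averaging \cite{averaging}. Lemma~\ref{lem:chord}(a) is a known consequence of the theory of enlargements of monotone operators \cite{bss,ms}. We include its short proof.

\section{Preliminaries}

\subsection{Notation}
There are $N\ge2$ players. Player $i$ controls $z_i\in\R^{d_i}$, and $z=(z_1,\dots,z_N)=(z_i,z_{-i})$. Norms are Euclidean. For $a\in\R^N$ and a joint vector $u$, we write $au$ for the vector with blocks $a_iu_i$. For $\tau\in\R^{N\times N}$ and a block matrix $J$, we write $\tau\circ J$ for the matrix with blocks $\tau_{ij}J_{ij}$. The matrix $R$ is the counterclockwise quarter turn of $\R^2$.

\subsection{Problem Definition}
Player $i$ minimizes a differentiable cost $f_i(z)$ over $z_i$. The game field $F$ has blocks $F_i=\nabla_{z_i}f_i$.

\begin{assumption}\label{ass}
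For some $0\le\mu\le L$ and all $z,z'$,
\[
\ip{F(z)-F(z')}{z-z'}\ge\mu\norm{z-z'}^2,\qquad \norm{F(z)-F(z')}\le L\norm{z-z'}.
\]
\end{assumption}

Let $\G(\mu,L)$ be the class of $N$-player games, in all dimensions, that satisfy Assumption~\ref{ass}. Each $f_i$ is then convex in $z_i$, so the Nash equilibria are the zeros of $F$. If $\mu>0$ there is exactly one, denoted $z^*$, and we put $\kappa=L/\mu$.

A game is \emph{pairwise zero-sum} if
\[
f_i(z)=h_i(z_i)+\sum_{j\ne i}f_{ij}(z_i,z_j),\qquad f_{ij}(z_i,z_j)=-f_{ji}(z_j,z_i).
\]
For $N=2$ these games have the same fields as minimax problems.

\section{Level $k$ Play with General Horizons}

Fix a \emph{horizon matrix} $\tau\in\R^{N\times N}$, a depth $k\in\{2,3,\dots,\infty\}$ and a step size $\eta>0$. If the joint move from $z$ is conjectured to be $-\eta g$, player $i$ computes
\[
\Phi_z(g)_i=F_i\big(z_1-\eta\tau_{i1}g_1,\ \dots,\ z_N-\eta\tau_{iN}g_N\big).
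\]
We call the following method \emph{$(\tau,k)$-play}:
\begin{equation}\label{eq:play}
\text{Reasoning: } g^{(0)}=0,\quad g^{(n)}=\Phi_{z_t}(g^{(n-1)});\qquad
\text{Update: } z_{t+1}=z_t-\eta g^{(k)}.
\end{equation}
Here $g^{(\infty)}=\lim_n g^{(n)}$, and a run in which this limit does not exist counts as a failure. When $F$ is differentiable, \emph{linearized} $(\tau,k)$-play replaces $\Phi_z(g)$ by $F(z)-\eta(\tau\circ DF(z))g$.

We call $\tau$ \emph{additive} if $\tau_{ij}=a_i+b_j$ for some $a,b\in\R^N$. This means that, after the clock of each player $j$ is shifted by $b_j$, player $i$ evaluates its gradient at one common time $a_i$ for all players, itself included. We call $\tau$ \emph{one-sided} if $\tau_{ij}$ depends only on $i$ or only on $j$.

Let $T_{\tau,k}(\kappa,\epsilon)$ be the least $T$ for which some $\eta>0$ guarantees
\[
\norm{z_t-z^*}\le\epsilon\norm{z_0-z^*}\quad\text{for all }t\ge T,
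\]
for every game in $\G(1/\kappa,1)$ and every $z_0$. The normalization $L=1$ loses nothing, since \eqref{eq:play} depends only on $\eta F$. Define $T^{\rm zs}_{\tau,k}$ in the same way using only pairwise zero-sum games.

\subsection{Algorithms as Choices of Horizons}

Table~\ref{tab} lists some instances. The matrix of Lv.$k$ GP is not additive, because $\tau_{11}+\tau_{22}=0$ while $\tau_{12}+\tau_{21}=2$. Linearized play with this matrix is LookAhead for $k=2$ (with look-ahead rate $\eta$). For $k=\infty$ it is CGD, or polymatrix CGD when $N>2$.

\begin{table}[h]
\centering
\caption{Exponents of $\kappa$ given by Theorems~\ref{thm:main} and~\ref{thm:zs}.}\label{tab}
\begin{tabular}{llccc}
\toprule
Algorithm & $\tau_{ij}$ & Depth & All games & Two-player zero-sum\\
\midrule
Gradient play & $0$ & any & $2$ & $2$\\
Alternating play & $1$ if $j<i$, else $0$ & $k\ge N$ & $2$ & not covered\\
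Primal-dual extrapolation & $\left(\begin{smallmatrix}0&0\\2&0\end{smallmatrix}\right)$ & $2$ & $2$ & $1$\\
Lv.$k$ GP, SPPM & $1$ if $j\ne i$, else $0$ & $k$, $\infty$ & $2$ & $1$\\
Staggered horizons & $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ & $k$ & $\frac{2k}{2k-1}$ & $1$\\
Extra-gradient & $1$ & $2$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence Property}

We say that a complexity $T(\kappa,\epsilon)$ \emph{has exponent $e$} if there are $c,C,\kappa_0>0$, depending only on $\tau$ (and hence $N$) and $k$, such that
\[
c\,\kappa^{e}\log(1/\epsilon)\le T(\kappa,\epsilon)\le C\,\kappa^{e}\log(1/\epsilon)
\qquad\text{for all }\kappa\ge\kappa_0,\ 0<\epsilon\le1/\kappa.
\]

\begin{theorem}\label{thm:main}
Let $N\ge2$, $k\in\{2,\dots,\infty\}$ and $\tau_{\min}=\min_i\tau_{ii}$. Then $T_{\tau,k}$ has exponent
\begin{enumerate}
\item[(a)] $2$, if $\tau$ is not additive;
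\item[(b)] $1$, if $\tau$ is one-sided and $\tau_{\min}>1/2$;
\item[(c)] $2k/(2k-1)$, read as $1$ for $k=\infty$, if $\tau$ is additive but not one-sided and $\tau_{\min}>1/2$;
\item[(d)] $2$, if $\tau$ is additive and either $N\ge3$ and $\tau_{\min}<1/2$, or $N=2$ and $\tau_{11}+\tau_{22}<1$.
\end{enumerate}
In (a), (b) and (d) the constants do not depend on $k$.
\end{theorem}

Without strong monotonicity, the slowdown in (a) becomes failure to converge.

\begin{theorem}\label{thm:fail}
Let $N\ge2$ and let $\tau$ be non-additive. There is a game in $\G(0,L)$, for some $L$, with $C^\infty$ costs and a unique equilibrium, and there is a nonempty open set of initial points, with the following property. For every $k\in\{2,\dots,\infty\}$ and every $\eta>0$, no run of $(\tau,k)$-play from this set converges to the equilibrium.
\end{theorem}

\begin{remark}\label{rem:cgd}
Theorem~\ref{thm:fail} and the lower bound in Theorem~\ref{thm:main}(a) also hold for linearized play, with the same games. If $\tau_{11}=0$, they still hold when the step at depth $\infty$ is any solution of the fixed-point equation, whether or not the reasoning converges to it. They therefore apply to SPPM and CGD with exact implicit solves.
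\end{remark}

In zero-sum games the forecast of one's own move no longer matters.

\begin{theorem}\label{thm:zs}
Let $k\in\{2,\dots,\infty\}$. The following hold with constants independent of $k$.
\begin{enumerate}
\item[(a)] For Lv.$k$ GP with any $N\ge2$, the complexity $T^{\rm zs}_{\tau,k}$ has exponent $1$.
\item[(b)] For $N=2$ and any $\tau$, the complexity $T^{\rm zs}_{\tau,k}$ has exponent $1$ if $\tau_{12}+\tau_{21}>1$, and exponent $2$ if $\tau_{12}+\tau_{21}<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For SPPM the obstruction is nonlinear. Suppose $F$ is affine and $\eta L\le1/2$. Let $D$ be the block diagonal of the Jacobian, which is symmetric and positive semidefinite, and let $P=I-\eta D$. Then SPPM reads $P(z_{t+1}-z_t)=-\eta F(z_{t+1})$, so
\[
\norm{z_{t+1}-z^*}_P^2\le\norm{z_t-z^*}_P^2-2\eta\mu\norm{z_{t+1}-z^*}^2-\norm{z_{t+1}-z_t}_P^2 .
\]
Thus $O(\kappa\log(1/\epsilon))$ steps suffice in every strongly monotone quadratic game. Even for $\mu=0$, the update is a strict contraction if the Jacobian is invertible. This agrees with the local results of \cite{pcgd,liupavel}.
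\end{remark}

\section{An Example}

The following calculation illustrates the mechanism; the proof is in Appendix~\ref{app:pump}. Two players choose $x,y\in\R^2$ and have costs $\omega x^\top Ry+\varphi$ and $-\omega x^\top Ry+\varphi$. In the region of interest, for some $\sigma>0$,
\[
\varphi(x,y)=\frac{(x_1-y_1)^2}{2h((x+y)/2)}+\frac\sigma2\norm{x-y}^2,\qquad h(u)=10-\norm u^2-u_1u_2 .
\]
Since $h$ is concave and positive there, $\varphi$ is convex and the game is monotone. The diagonal $x=y=u$ is invariant, and $\nabla\varphi$ vanishes on it, so the gradient flow simply rotates. A Lv.$k$ agent, however, imagines that its opponent has moved and that it has not. It reacts to a disagreement that never occurs. For every $k\ge2$, Taylor expansion gives
\[
\norm{u_{t+1}}^2-\norm{u_t}^2=\eta^2\Big(\frac{2\omega\,u_1u_2}{h(u)}-\omega^2\norm u^2\Big)\Big|_{u=u_t}+O(\eta^3).
\]
The second term is the usual benefit of anticipation. For $\omega>0$ the first has positive mean on the unit circle, and it dominates when $\omega$ is small. Both are of order $\eta^2$, so a smaller step does not change the balance. Deeper reasoning changes only the remainder.

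\section{Conclusion and Future Work}

In general strongly monotone games, anticipation of the kind studied here can improve the exponent only if the horizons are additive. Exact prediction of the opponents does not meet this condition, although it is enough in pairwise zero-sum games. Two cases of additive horizons remain open: the boundary $\tau_{\min}=1/2$, and two players with $\tau_{\min}<1/2$ and $\tau_{11}+\tau_{22}\ge1$. For two-player zero-sum games we have not treated the boundary $\tau_{12}+\tau_{21}=1$. Our results also do not address varying step sizes, stochastic gradients or Adam-type updates.

\appendix
\section{Appendix}

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $\tau$, and may change from line to line. Put $\nu=1+\sqrt N\max_{i,j}|\tau_{ij}|$.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:reason}
Let $F$ be $L$-Lipschitz and $q=\nu\eta L\le1/4$. Fix $z$ and let $g=g^{(k)}$.
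\begin{enumerate}
\item[(a)] The limit $g^{(\infty)}$ exists and is the unique fixed point of $\Phi_z$. For $1\le n\le\infty$ we have $\norm{g^{(n)}-F(z)}\le2q\norm{F(z)}$.
\item[(b)] The residual $r=g-\Phi_z(g)$ satisfies $\norm r\le q^k\norm{F(z)}$ and $\norm r\le2q\norm{g-F(z)}$.
\item[(c)] If $F$ has bounded second derivatives, then
\[
g=\sum_{0\le n<k}\big(-\eta\,\tau\circ DF(z)\big)^nF(z)+O\big(\eta^2\norm{F(z)}^2\big),
\]
where the constant depends only on $\tau$ and that bound.
\end{enumerate}
Statements (a) and (c) also hold for linearized play.
\end{lemma}

\begin{proof}
The map $\Phi_z$ is $q$-Lipschitz and $g^{(1)}=F(z)$. Let $d=\norm{g^{(2)}-g^{(1)}}\le q\norm{F(z)}$. Then $\norm{g^{(n+1)}-g^{(n)}}\le q^{n-1}d$ for $n\ge1$. This gives (a), as well as $\norm r\le q^{k-1}d$ and $\norm{g-F(z)}\ge(1-\frac q{1-q})d\ge d/2$. Part (b) follows.

For (c), put $T=\tau\circ DF(z)$. We have $\norm{\eta T}\le q$ and $\Phi_z(u)=F(z)-\eta Tu+O(\eta^2\norm u^2)$. The error at level $n$ is thus at most $q$ times the error at level $n-1$, plus $O(\eta^2\norm{F(z)}^2)$. For linearized play the map is again $q$-Lipschitz, and the error is zero.
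\end{proof}

The next lemma says that a monotone field is nearly affine on a chord along which monotonicity is nearly tight.

\begin{lemma}\label{lem:chord}
Take a game in $\G(0,1)$ and points $p,p'$. Let $m=\ip{F(p')-F(p)}{p'-p}$, and let $p^\lambda=p+\lambda(p'-p)$. For $\lambda,\lambda'\in[0,1]$:
\begin{enumerate}
\item[(a)] $\norm{F(p^\lambda)-(1-\lambda)F(p)-\lambda F(p')}\le\sqrt m$.
\item[(b)] If the game is pairwise zero-sum, then $\norm{F_i(p_i^{\lambda'},p^\lambda_{-i})-F_i(p^\lambda)}\le\sqrt{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v=(1-\lambda)F(p)+\lambda F(p')$. For every $x$,
\[
0\le(1-\lambda)\ip{F(x)-F(p)}{x-p}+\lambda\ip{F(x)-F(p')}{x-p'}=\ip{F(x)-v}{x-p^\lambda}+\lambda(1-\lambda)m.
\]
Take $x=p^\lambda-e/2$ with $e=F(p^\lambda)-v$. By Lipschitz continuity the last inner product is at most $-\norm e^2/4$. Hence $\norm e^2\le m$.

(b) Let $B_i(x',x)=f_i(x_i',x_{-i})-f_i(x)-\ip{F_i(x)}{x_i'-x_i}$. Since $f_i$ is convex and $1$-smooth in its own variable,
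\[
B_i(x',x)\ge\tfrac12\norm{F_i(x_i',x_{-i})-F_i(x)}^2.
\]
In $\sum_i[B_i(x',x)+B_i(x,x')]$ the values of each $h_i$ cancel, and the values of $f_{ij}$ cancel those of $f_{ji}$. The sum therefore equals $\ip{F(x')-F(x)}{x'-x}$. For $x=p^\lambda$ and $x'=p^{\lambda'}$ this is at most $m$, because $\lambda\mapsto\ip{F(p^\lambda)}{p'-p}$ is nondecreasing.
\end{proof}

\subsection{A Contraction Estimate}

\begin{proposition}\label{prop:up}
Take a game in $\G(\mu,1)$. Suppose that $a_i+b_i>1/2$ for all $i$ and that $\tau_{ij}=a_i+b_j$ for $i\ne j$. Unless the game is pairwise zero-sum, suppose also that $\tau_{ii}=a_i+b_i$. Then, with constants depending only on $\tau,a,b$, for $\eta\le c$,
\[
\norm{F(z_t)}^2\le C\big(1-c\eta\mu+C(\nu\eta)^{2k}\big)^t\norm{F(z_0)}^2 .
\]
The term $C(\nu\eta)^{2k}$ can be deleted in two special cases: when $b$ is constant, and when $N=2$ and the game is pairwise zero-sum.
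\end{proposition}

\begin{proof}
\emph{Step 1: shifting the clocks.} Add a large constant to $a$ and subtract it from $b$. We may then assume that all numbers $\tau_{ij}-b_j$ and $-b_j$ lie in $[0,n-1]$ for a fixed integer $n\ge2$. Let $g_t$ be the direction used at time $t$, and $r_t$ its residual. Define
\[
p_t=z_t-\eta bg_t,\quad G_t=F(p_t),\quad D_t=G_{t+1}-G_t,\quad \delta_t=g_{t+1}-g_t,\quad u_t=g_t+b\delta_t .
\]
Then $p_{t+1}=p_t-\eta u_t$, and monotonicity gives $m_t:=-\ip{D_t}{u_t}\ge\eta\mu\norm{u_t}^2$. Put
\[
x_t=m_t+\norm{D_t}^2+\norm{\delta_t}^2,\qquad X_t=x_t+\dots+x_{t+n-1}.
\]
By Lemma~\ref{lem:reason}(a), for $t\le s\le t+n$ each of $F(z_s),g_s,u_s,G_s$ equals $F(z_t)+O(\eta\norm{F(z_t)})$. Hence, for small $\eta$,
\begin{equation}\label{eq:size}
X_t\le C\eta\norm{F(z_t)}^2,\qquad x_t\ge\tfrac12\eta\mu\norm{F(z_t)}^2 .
\end{equation}

\emph{Step 2: comparison with a chord.} Fix $t$. Let $\bar u$ be the mean of $u_t,\dots,u_{t+n-1}$, and let $\ell(\theta)=p_t-\eta\theta\bar u$ for $0\le\theta\le n$. Thus $\ell(n)=p_{t+n}$. The vectors $g_t$, $g_{t+1}$ and $u_t,\dots,u_{t+n-1}$ are all within $C\sqrt{X_t}$ of $\bar u$. Consequently
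\[
\ip{G_{t+n}-G_t}{p_{t+n}-p_t}=n\eta\sum_{s=t}^{t+n-1}\big(m_s+\ip{D_s}{u_s-\bar u}\big)\le C\eta X_t .
\]
Write $\approx$ for equality up to $O(\sqrt{\eta X_t})$. Lemma~\ref{lem:chord}(a) gives $F(\ell(\theta))\approx G_t+\theta(G_{t+n}-G_t)/n$. Since $p_{t+1}\approx\ell(1)$, it follows that $(G_{t+n}-G_t)/n\approx D_t$. With Lemma~\ref{lem:chord}(b) we obtain, for $\theta,\theta'\in[0,n]$,
\begin{equation}\label{eq:chord}
F_i\big(\ell_i(\theta'),\ell_{-i}(\theta)\big)\approx G_{t,i}+\theta D_{t,i}
\quad\text{if $\theta'=\theta$ or the game is pairwise zero-sum.}
\end{equation}

For $s\in\{0,1\}$, the $j$th argument of $F_i$ in $\Phi_{z_{t+s}}(g_{t+s})_i$ is
\[
p_{t+s,j}-\eta(\tau_{ij}-b_j)g_{t+s,j}\approx\ell_j(s+\tau_{ij}-b_j).
\]
So \eqref{eq:chord} applies with $\theta=s+a_i$, and
\begin{equation}\label{eq:g}
g_{t+s}-r_{t+s}\approx G_t+aD_t+sD_t\qquad(s=0,1).
\end{equation}

\emph{Step 3: dissipation.} Let $\rho_t=\norm{r_t}+\norm{r_{t+1}}+\sqrt{\eta X_t}$. By \eqref{eq:g},
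\[
\delta_t=D_t+O(\rho_t),\qquad u_t=G_t+(a+b)D_t+O(\rho_t).
\]
Insert these into $\norm{G_{t+1}}^2-\norm{G_t}^2=2\ip{G_t}{D_t}+\norm{D_t}^2$ and use Young's inequality:
\begin{align}
\norm{G_{t+1}}^2-\norm{G_t}^2&=-2m_t-\sum_i\big(2(a_i+b_i)-1\big)\norm{D_{t,i}}^2+O(\rho_t\norm{D_t})\notag\\
&\le-cx_t+C\rho_t^2.\label{eq:diss}
\end{align}
Lemma~\ref{lem:reason}(b) gives $\rho_t^2\le C\eta X_t+C\beta\norm{F(z_t)}^2$ with $\beta=(\nu\eta)^{2k}$.

In the two special cases we may take $\beta=0$. Indeed $z_{t+s,j}\approx\ell_j(s-b_j)$, and in these cases \eqref{eq:chord} applies to this point too. It gives $F(z_{t+s})=G_t+O(\sqrt{X_t})$. By \eqref{eq:g} and the second bound in Lemma~\ref{lem:reason}(b),
\[
\norm{r_{t+s}}\le2\nu\eta\big(\norm{r_{t+s}}+C\sqrt{X_t}\big),
\]
so $\norm{r_{t+s}}\le C\eta\sqrt{X_t}$.

\emph{Step 4: a Lyapunov function.} The right side of \eqref{eq:diss} is now at most $-cx_t+C_1\eta X_t+C\beta\norm{F(z_t)}^2$. Let
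\[
Y_t=\sum_{s=0}^{n-2}(n-1-s)x_{t+s},\qquad V_t=\norm{G_t}^2-C_1\eta Y_t .
\]
Since $Y_{t+1}-Y_t=X_t-nx_t$, we get
\[
V_{t+1}-V_t\le-(c-C_1n\eta)x_t+C\beta\norm{F(z_t)}^2 .
\]
By Step 1, $V_t=(1+O(\eta))\norm{F(z_t)}^2$. With \eqref{eq:size} this yields $V_{t+1}\le(1-c\eta\mu+C\beta)V_t$ for small $\eta$.
\end{proof}

\subsection{A Game in Which Anticipation Adds Energy}\label{app:pump}

\begin{proposition}\label{prop:pump}
Assume one of the following:
\begin{itemize}
\item $\tau$ is not additive and $2\le k\le\infty$; put $r=1$.
\item $\tau$ is additive but not one-sided, $\tau_{11}\ne0$ and $2\le k<\infty$; put $r=k$.
\end{itemize}
There are $L_0,\eta_0,c_1>0$ and a nonempty open set $\mathcal O$, depending only on $\tau$ and $r$, with the following property. For $0<\eta\le\eta_0$ and $0\le\mu\le c_1^2\eta^{2r-1}$, there is a game in $\G(\mu,L_0)$ with $C^\infty$ costs and unique equilibrium $0$ in which every run from $\mathcal O$ satisfies $\norm{z_t}\ge1/2$ for all $t$. This holds for both ordinary and linearized play. If $r=1$, the game does not depend on $\eta$ or $k$.
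\end{proposition}

\begin{proof}
In this proof constants may depend on $\tau$ and $r$.

\emph{Step 1: the strategy space.} Take slots $0,1,\dots,N$, each a copy of $\R^2$, so that $z\in\R^{N+1}\otimes\R^2$. Slot $i\ge1$ belongs to player $i$, and slot $0$ also belongs to player $1$. Write $z^{[i]}$ for the content of slot $i$. Let $v=(0,1,\dots,1)/\sqrt N$, and let $E$ be the isometry $Ew=v\otimes w$. Decompose
\[
z=Ew+y,\qquad w=E^\top z,\qquad y=\Pi z,\qquad \Pi=I-EE^\top .
\]
Let $H_{ij}=1/(N-1)$ for distinct $i,j\ge1$, with all other entries zero. The matrix $A=H\otimes R$ is skew-symmetric, commutes with $\Pi$, and satisfies $AE=ER$. The map $z\mapsto Az$ is the field of the bilinear game with costs $\sum_jH_{ij}(z^{[i]})^\top Rz^{[j]}$.

\emph{Step 2: a direction of curvature.} We find $\zeta$ with $E^\top\zeta=0$ such that the $2\times2$ matrix
\[
\Gamma=E^\top(\tau\circ\zeta\zeta^\top)^rE
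\]
is not a multiple of the identity. Let $e_1,e_2$ be the standard basis of $\R^2$.

If $\tau$ is not additive, there are $\alpha,\alpha'\in\R^N$ with zero coordinate sums and $\alpha^\top\tau\alpha'\ne0$. Take $\zeta=(0,\alpha)\otimes e_1+(0,\alpha')\otimes e_2$. Then $\Gamma_{12}=\alpha^\top\tau\alpha'/N\ne0$.

In the second case $a$ and $b$ are both nonconstant, so some $\alpha$ with zero sum has $\alpha^\top a\ne0$ and $\alpha^\top b\ne0$. Take $\zeta=(1,s\alpha)\otimes e_1$. Let $\Lambda=\operatorname{diag}(1,s\alpha)$, and let $\hat\tau$ be $\tau$ with its first row and column duplicated for slot $0$. Then $\Gamma=\gamma e_1e_1^\top$, where
\[
\gamma=v^\top(\Lambda\hat\tau\Lambda)^kv=\frac{s^2}{N}(\alpha^\top a)(\alpha^\top b)\;\mathbf 1^\top(\Lambda^2\hat\tau)^{k-2}\Lambda^2\mathbf 1 .
\]
Here we used $\hat\tau(0,\alpha)=(\alpha^\top b)\mathbf 1$ and $\hat\tau^\top(0,\alpha)=(\alpha^\top a)\mathbf 1$. The last factor tends to $\tau_{11}^{k-2}\ne0$ as $s\to0$, so $\gamma\ne0$ for small $s\ne0$.

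\emph{Step 3: the game.} The quadratic form $\lambda(w)=w^\top\Gamma Rw$ is not identically zero, since $\Gamma R$ is skew only when $\Gamma$ is a multiple of $I$. Let
\[
h(w)=10-\norm w^2-\delta\lambda(w).
\]
The mean of $\lambda/h^r$ over the unit circle has derivative $r\,9^{-r-1}\operatorname{mean}(\lambda^2)>0$ at $\delta=0$. Fix a small $\delta>0$ for which this mean is nonzero and $h$ is concave and positive on $\norm w\le3$.

For $\sigma>0$ put
\[
S(w)=\sigma\Pi+\frac{\zeta\zeta^\top}{h(w)},\qquad T(w)=\tau\circ S(w).
\]
Then $E^\top T(w)^rE=\Gamma/h(w)^r+O(\sigma)$. Fix $\sigma$ so small that
\begin{equation}\label{eq:mean}
w^\top E^\top T(w)^rE\,Rw\quad\text{has nonzero mean over the unit circle.}
\end{equation}

The function $\psi_0(z)=\ip\zeta z^2/(2h(w))$ is smooth on $\norm z\le3$. It is convex there, because $(s,h)\mapsto s^2/h$ is convex and nonincreasing in $h>0$. To extend it, let $K=1+\max_{\norm z\le3}\psi_0$ and $\psi_1(z)=K(\norm z^2-5)$. Let $\vartheta$ be a smooth convex function equal to $|\cdot|$ outside $(-1,1)$, and set
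\[
\psi=\tfrac12\big(\psi_0+\psi_1+\vartheta(\psi_0-\psi_1)\big)\ \text{ on }\norm z\le3,\qquad \psi=\psi_1\ \text{ elsewhere}.
\]
The first formula is convex and nondecreasing in $(\psi_0,\psi_1)$. It equals $\psi_0$ for $\norm z\le2$ and $\psi_1$ for $\norm z^2\ge6$. So $\psi$ is smooth, convex and nonnegative, and its derivatives of each order at least two are bounded. Moreover $\ip y{\nabla\psi}\ge0$, and $\Pi\nabla\psi=0$ when $y=0$, since $\psi_0$ and $\psi_1$ both have these properties.

Give player $i$ the cost $\omega\sum_jH_{ij}(z^{[i]})^\top Rz^{[j]}+\varphi(z)$, where $\varphi=\psi+\frac\sigma2\norm y^2+\frac\mu2\norm z^2$. Then
\[
F(z)=\omega Az+\mu z+\sigma y+\nabla\psi(z).
\]
We take $|\omega|=c_1\eta^{r-1}$, with $c_1\le1$ and the sign chosen below. Thus $\mu\le|\omega|\le1$, and no constant below depends on $c_1$. The game lies in $\G(\mu,L_0)$ for a constant $L_0$, and $F(0)=0$. If $F(z)=0$, then $0=\ip z{\nabla\varphi(z)}\ge\varphi(z)\ge0$. So $y=0$ and $\nabla\varphi(z)=0$, which gives $Az=0$ and hence $z=0$. The equilibrium is therefore unique.

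\emph{Step 4: an invariant region.} Let $\eta$ be small enough for Lemma~\ref{lem:reason}. A superscript $+$ denotes the next iterate. We have $z^+=z-\eta F(z)+O(\eta^2\norm{F(z)})$. Since $\ip z{F(z)}\ge2K\norm z^2$ for $\norm z\ge3$, the ball $\norm z\le4$ is invariant for small $\eta$. Also $\ip y{\Pi F}\ge\sigma\norm y^2$ and $\norm{\Pi F}\le L_0\norm y$, so
\begin{equation}\label{eq:y}
\norm{y^+}\le(1-\sigma\eta/2)\norm y+C\eta^2\norm{F(z)}.
\end{equation}
For any fixed $\delta_0>0$, the region $\{\norm z\le4,\ \norm y\le\delta_0\}$ is therefore invariant when $\eta$ is small.

\emph{Step 5: the slow motion.} Suppose $\norm z\le2$, and put $\mathcal E=\eta\omega^2+\mu+\norm y^2$. Since $\psi=\psi_0$ here,
\[
F(z)=O(|\omega|+\norm y),\qquad DF(z)=S(w)+O(|\omega|+\norm y),\qquad E^\top F(z)=\omega Rw+O(\mathcal E).
\]
Let $M(w)=\big(\sum_{0\le n<k}(-\eta T(w))^n\big)^{-1}$ and $M_1=E^\top ME$. Lemma~\ref{lem:reason}(c) gives $M(w)g=F(z)+O(\mathcal E)$. Apply $-\eta E^\top$ to obtain
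\[
M_1(w^+-w)+E^\top(M-I)(y^+-y)=-\eta\omega Rw+O(\eta\mathcal E).
\]
We remove the second term by a change of variable. Let $Z=M_1^{-1}E^\top(M-I)$, which is $O(\eta)$ together with its derivative in $w$, and put $\xi=w+Z(w)y$. We have
\[
(Z(w^+)-Z(w))y^+=O\big(\eta^2(|\omega|+\norm y)^2\big)=O(\eta\mathcal E),
\]
and so $\xi^+-\xi=-\eta\omega M_1^{-1}Rw+O(\eta\mathcal E)$.

If $r=1$, then $M=I+\eta T+O(\eta^2)$ uniformly in $k$. If $r=k$, then
\[
M=(I+\eta T)\big(I-(-\eta T)^k\big)^{-1}=I+\eta T+(-\eta T)^k+O(\eta^{k+1}).
\]
In this case additivity gives $T=aS+Sb$, and $E^\top TE=0$ because $S$ is symmetric and $SE=0$. In both cases
\[
M_1^{-1}=I+\eta^rB(w)+O(\eta^{r+1}),\qquad B=\pm E^\top T^rE,
\]
with a sign depending only on $r$. Replacing $w$ by $\xi$ in the increment costs $O(\eta^2|\omega|\norm y)=O(\eta\mathcal E)$. Hence
\begin{equation}\label{eq:slow}
\xi^+=\xi-\eta\omega\big(I+\eta^rB(\xi)\big)R\xi+O\big(\eta\mathcal E+\eta^{r+2}|\omega|\big).
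\end{equation}

\emph{Step 6: averaging.} Let $Q(\xi)=\xi^\top B(\xi)R\xi$, and let $\bar Q(\xi)$ be its mean over the circle of radius $\norm\xi$. By \eqref{eq:mean}, there are $d\in(0,1/8)$, $\gamma_0>0$ and a choice of the sign of $\omega$ such that
\[
-\omega\bar Q\ge\gamma_0|\omega|\quad\text{on the annulus }\mathcal A=\{\xi:|\norm\xi-1|\le2d\}.
\]
Integrating $Q-\bar Q$ in the polar angle gives a smooth function $\chi$, on a neighborhood of $\mathcal A$, with $\ip{\nabla\chi(\xi)}{R\xi}=Q(\xi)-\bar Q(\xi)$. For $\xi\in\mathcal A$, equation \eqref{eq:slow} gives
\begin{align*}
\norm{\xi^+}^2-\norm\xi^2&=-2\eta^{r+1}\omega Q(\xi)+O(\eta\mathcal E+\eta^{r+2}|\omega|),\\
\chi(\xi^+)-\chi(\xi)&=-\eta\omega\big(Q(\xi)-\bar Q(\xi)\big)+O(\eta\mathcal E+\eta^2|\omega|).
\end{align*}
For $\norm z\le2$, inequality \eqref{eq:y} implies $\norm{y^+}^2\le(1-\sigma\eta/4)\norm y^2+C\eta^3\omega^2$. Define
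\[
W=\norm\xi^2-2\eta^r\chi(\xi)-K'\norm y^2,
\]
with a constant $K'$ large enough to absorb the terms $O(\eta\norm y^2)$. Then, whenever $\norm z\le2$ and $\xi\in\mathcal A$,
\begin{align*}
W^+-W&\ge2\gamma_0\eta^{r+1}|\omega|-C\big(\eta^2\omega^2+\eta\mu+\eta^{r+2}|\omega|\big)\\
&\ge c_1\eta^{2r}\big(2\gamma_0-C(2c_1+\eta)\big)>0,
\end{align*}
provided $c_1$ and $\eta_0$ are small.

\emph{Step 7: conclusion.} Let $\mathcal O=\{1<\norm w<2,\ \norm y<\delta_0\}$ with $\delta_0\le1/2$. Suppose a run from $\mathcal O$ first has $\norm w<1-d$ at time $t_1$. Let $t_0<t_1$ be the last earlier time with $\norm w\ge1$. Steps have length $O(\eta)$ and $\xi=w+O(\eta)$. So from $t_0$ to $t_1$ we have $\xi\in\mathcal A$ and $\norm z\le2$, and $W$ increases. But $W=\norm w^2+O(\eta+\delta_0^2)$, which gives
\[
(1-d)^2\ge1-O(\eta+\delta_0^2).
\]
This is false if we choose first $\delta_0$ and then $\eta_0$ small enough. Hence $\norm{z_t}\ge\norm{w_t}\ge1-d$ for all $t$.

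The proof used only parts (a) and (c) of Lemma~\ref{lem:reason}, so it covers linearized play. For $r=1$ we have $|\omega|=c_1$, and no choice depends on $\eta$ or $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $L=1$ and $\mu=1/\kappa$.

\emph{Upper bounds.} It suffices to find $\eta\ge c\mu^{e-1}$ for which
\[
\norm{z_t-z^*}^2\le C\kappa^2(1-c\eta\mu)^t\norm{z_0-z^*}^2 ,
\]
since $\log(C\kappa/\epsilon)=O(\log(1/\epsilon))$ when $\epsilon\le1/\kappa$. We also use $\mu\norm{z-z^*}\le\norm{F(z)}\le\norm{z-z^*}$.

For any $\tau$, Lemma~\ref{lem:reason}(a) gives $\norm{z^+-z^*}^2\le(1-2\eta\mu+C\eta^2)\norm{z-z^*}^2$. The choice $\eta=c\mu$ proves the upper bounds in (a) and (d).

For (c), apply Proposition~\ref{prop:up} with $\eta=c\mu^{1/(2k-1)}$. For (b) with $\tau_{ij}=a_i$, apply its first special case with $\eta=c$.

For (b) with $\tau_{ij}=b_j$, we have $g=F(p)$ with $p=z-\eta bg^{(k-1)}$, and $g^{(k-1)}=g+O(\eta\norm g)$. Since all $b_j>1/2$, for small $\eta$,
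\begin{align*}
\norm{z^+-z^*}^2&=\norm{z-z^*}^2-2\eta\ip g{p-z^*}-2\eta^2\ip g{bg^{(k-1)}}+\eta^2\norm g^2\\
&\le\norm{z-z^*}^2-2\eta\mu\norm{p-z^*}^2-c\eta^2\norm g^2\le(1-\eta\mu)\norm{z-z^*}^2 .
\end{align*}
The last step uses $\norm{z-z^*}^2\le2\norm{p-z^*}^2+C\eta^2\norm g^2$.

\emph{Lower bounds: a reduction.} Consider scalar players with costs $f_i=\lambda z_i^2/2$, and start all but player $1$ at zero. Each step multiplies $z_1$ by
\begin{equation}\label{eq:scalar}
1-\eta\lambda\sum_{0\le n<k}(-\tau_{11}\eta\lambda)^n .
\end{equation}
Let $\bar\eta=2$ if $\tau_{11}=0$, and $\bar\eta=\max\{2,2/|\tau_{11}|\}$ otherwise. If $\eta\lambda\ge\bar\eta$, the sum either diverges or has modulus at least $1$, so the run fails. Taking $\lambda=1$ shows that only $\eta<\bar\eta$ can succeed. Taking $\lambda=\mu$ with $\kappa$ large, the multiplier is at least $1-2\eta\mu$. Thus step size $\eta$ needs at least $c\log(1/\epsilon)/(\eta\mu)$ iterations. This proves every lower bound with $e=1$.

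For $e>1$, suppose there are $L_0,\eta_0,c_0>0$ such that
\begin{equation}\label{eq:red}
\text{for all }\eta'\le\eta_0\text{ and }0<\mu'\le c_0(\eta')^{1/(e-1)},\text{ step $\eta'$ fails on some game in }\G(\mu',L_0).
\end{equation}
Let $s=\min\{1/L_0,\eta_0/\bar\eta\}$, take $\eta'=s\eta$ and $\mu'=\mu/s$, and multiply the costs of that game by $s$. We see that every $\eta$ with $C\mu^{e-1}\le\eta<\bar\eta$ fails on some game in $\G(\mu,1)$. A successful step size is therefore $O(\mu^{e-1})$, and the lower bound follows.

\emph{Cases (a) and (c).} Proposition~\ref{prop:pump} gives \eqref{eq:red} with $1/(e-1)=2r-1$.

\emph{Case (d), $N=2$.} Consider the minimax problem with objective $\mu'x^2/2+xy-\mu'y^2/2$. Its Jacobian is $J=\left(\begin{smallmatrix}\mu'&1\\-1&\mu'\end{smallmatrix}\right)$. The update matrix is $I-\eta'J+\eta'^2(\tau\circ J)J+O(\eta'^3)$, with determinant
\begin{equation}\label{eq:det}
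1-2\eta'\mu'+\eta'^2(1-\tau_{12}-\tau_{21})+O(\eta'^2\mu'^2+\eta'^3).
\end{equation}
By additivity, $\tau_{12}+\tau_{21}=\tau_{11}+\tau_{22}<1$. So for small $\eta'$ and $\mu'\le c_0\eta'$ the spectral radius exceeds $1$, and \eqref{eq:red} holds.

\emph{Case (d), $N\ge3$.} Relabel so that $\tau_{11}<1/2$. Choose a unit vector $v\in\R^N$ with support $\{1,2,3\}$ and $\bar\tau:=\sum_i\tau_{ii}v_i^2<1/2$. Put
\[
H_{ij}=\frac{v_i^2+v_j^2-v_l^2}{2v_iv_j}\quad\text{for }\{i,j,l\}=\{1,2,3\},
\]
with all other entries zero. Then $H$ is symmetric, has zero diagonal, and satisfies $Hv=v$.

Give each player the space $\R^2\cong\mathbb C$, on which $R$ acts as $\mathrm i$. The matrix $J=\mathrm iH+\mu'I+(I-vv^\top)$ is the field of a bilinear game plus a common convex quadratic cost, and it is $\mu'$-strongly monotone. It is normal. Its eigenvalue $\lambda_0=\mathrm i+\mu'$ is simple, has left and right eigenvector $v$, and is at distance at least $1$ from the other eigenvalues. Additivity gives $v^\top(\tau\circ J)v=v^\top(aJ+Jb)v=\bar\tau\lambda_0$. By first-order perturbation of a simple eigenvalue, the update matrix has an eigenvalue $1-\eta'\lambda_0+\eta'^2\bar\tau\lambda_0^2+O(\eta'^3)$. Its squared modulus is
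\[
1-2\eta'\mu'+\eta'^2(1-2\bar\tau)+O(\eta'^2\mu'+\eta'^3),
\]
which exceeds $1$ for small $\eta'$ and $\mu'\le c_0\eta'$. This gives \eqref{eq:red}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail} and Remark \ref{rem:cgd}}

\begin{proof}
Take the game of Proposition~\ref{prop:pump} with $r=1$ and $\mu=0$. Give player $1$ one more scalar variable $x$, with additional cost $\lambda x^2/2$, where $\lambda=\bar\eta/\eta_0$. The two parts of the game evolve independently. Start in the open set $\mathcal O\times\{x\ne0\}$. If $\eta\le\eta_0$, the first part stays away from its equilibrium. If $\eta>\eta_0$, the second part fails by \eqref{eq:scalar}.

Proposition~\ref{prop:pump} covers linearized play, and the two forms of play coincide in quadratic games. This proves the first statement of Remark~\ref{rem:cgd}. Wherever the proposition is used, the fixed point is unique by Lemma~\ref{lem:reason}(a). If $\tau_{11}=0$, every fixed point gives the multiplier $1-\eta\lambda$ in \eqref{eq:scalar}. This proves the second statement.
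\end{proof}

\subsection{Proof of Theorem \ref{thm:zs}}

\begin{proof}
For the upper bound in (a), apply the first special case of Proposition~\ref{prop:up} with $a_i=1$ and $b_j=0$.

For (b) with $\tau_{12}+\tau_{21}>1$, take
\[
b_1=\tfrac12(\tau_{21}-\tau_{12}),\qquad b_2=0,\qquad a_1=\tau_{12},\qquad a_2=\tau_{21}-b_1 .
\]
Then $\tau_{ij}=a_i+b_j$ for $i\ne j$, and $a_i+b_i=(\tau_{12}+\tau_{21})/2>1/2$. The second special case of Proposition~\ref{prop:up} applies. In both situations a constant step size gives the upper bound with exponent $1$. The matching lower bound comes from \eqref{eq:scalar}, whose games are pairwise zero-sum.

If $\tau_{12}+\tau_{21}<1$, the general upper bound of Appendix~\ref{app:main} has exponent $2$. Formula \eqref{eq:det} holds for every $\tau$ and concerns a zero-sum game. It gives \eqref{eq:red} with $e=2$ within the zero-sum class, and hence the matching lower bound.
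\end{proof}

\end{document}
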